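# Isolated convex sublevel sets of polynomials and the limits of optimality conditions under relaxed quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The star-subdifferential optimality conditions of Khanh, Quyen and Yao require a sublevel set to be convex at one level only. At a regular value of a $C^2$ objective on $\mathbb R^n$, their necessary condition holds for all convex constraint sets exactly when this requirement is met. We determine how often a polynomial can meet it at one level and violate it at all nearby levels. For degree at most $d\ge2$ and $n\ge2$ variables, the largest number of such isolated levels lies between $\lfloor (d-2)/4\rfloor^n$ and $(32d)^n$. It is therefore of order $d^n$ for fixed $n$. We also show that it is exponential in $n$ already for quartics, and that deciding whether a quartic has any nonempty convex strict sublevel set is $\Sigma_2^p$-hard.

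*Key words:* Optimality conditions; Convex sublevel sets; Star subdifferentials; Polynomial optimization; Polynomial hierarchy

## 1 Introduction

Optimality conditions in quasiconvex programming rest on separating the feasible set from a sublevel set of the objective, see e.g. [8, 11]. Khanh, Quyen and Yao [5] noted that only the sublevel set at the point under study enters this argument. They obtained conditions in terms of the star and adjusted subdifferentials without assuming anything about the other sublevel sets. Lasserre [7] took a related view of convex feasible sets described by nonconvex constraints.

For a continuous $f:\mathbb R^n\to\mathbb R$, call $t$ a *convex level* if $\{f<t\}$ is nonempty and convex, and let $\Lambda(f)$ be the set of convex levels. Then $f$ is quasiconvex if and only if $\Lambda(f)=(\inf f,+\infty)$. If $\Lambda(f)$ contains an interval $[a,b]$, the truncation $\min\{\max\{f,a\},b\}$ is quasiconvex. The situation peculiar to [5] is thus that of an *isolated convex level*, meaning an isolated point of $\Lambda(f)$.

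One might hope that such levels are few for polynomials of low degree, and that $\Lambda(f)$ is then simple to locate. The conditions of [5] could in that case be extended, with few exceptions, from one optimal value to a range of values. The purpose of this paper is to measure how far this hope fails.

The closest earlier work is that of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]. They proved that it is NP-hard to decide whether a quartic is quasiconvex, or whether a given sublevel set of it is convex. They also proved that a quasiconvex polynomial of odd degree is a function of one linear form. Criteria and certificates for the convexity of a given sublevel set appear in [6, 14]. Pintea [12] studies functions that become quasiconvex after truncation. We know of no earlier estimate for the number of components, or of isolated points, of $\Lambda(f)$.

We first observe that, among the regular values attained by a $C^2$ function $f$, the set $\Lambda(f)$ is exactly where the necessary condition of [5] holds for all convex constraint sets. For a polynomial of degree at most $d\ge 2$ in $n\ge2$ variables, we prove that $\Lambda(f)$ has at most $(32d)^n$ components, and we construct polynomials with $\lfloor(d-2)/4\rfloor^n$ isolated convex levels. So the exponent $n$ is exact. In contrast, a polynomial of odd degree has at most one convex level, unless it is a function of one linear form.

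We then show that convex levels of quartics can be prescribed by Boolean circuits. For instance, there is a quartic in $2k+7$ variables whose convex levels are exactly $0,1,\dots,2^k-1$, and one in $O(k^2)$ variables whose convex levels are exactly the primes below $2^k$. Deciding whether a quartic has any convex level is hard for the second level of the polynomial hierarchy.

The paper is organized as follows. Section 2 fixes the notation and recalls the classical facts we use. Section 3 treats the set-constrained problem and counts convex levels. Section 4 treats an inequality constraint and contains the results on quartics.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $A\subseteq\mathbb R^n$ and any $x\in\mathbb R^n$, not necessarily in $A$, let
$$N(A,x):=\{u:\langle u,a-x\rangle\le0\ \text{ for all } a\in A\}.$$
With $L_f(\bar x):=\{f\le f(\bar x)\}$ and $L_f^<(\bar x):=\{f<f(\bar x)\}$, the two star subdifferentials are
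$$\partial^\nu f(\bar x):=N(L_f(\bar x),\bar x),\qquad \partial^\circledast f(\bar x):=N(L^<_f(\bar x),\bar x).$$
Of the adjusted subdifferential $\partial^a f$ of [2] we need only the inclusions
$$\partial^\nu f(\bar x)\subseteq\partial^af(\bar x)\subseteq\partial^\circledast f(\bar x).\tag{1}$$

Let $f$ be of class $C^2$, and put $H_f(x,v):=\langle\nabla^2f(x)v,v\rangle$. A vector $v$ is *tangent* for $f$ at $x$ if $\langle\nabla f(x),v\rangle=0$. A number $t$ is a *regular value* if $\nabla f\ne0$ on $\{f=t\}$.

If $f(\bar x)$ is a regular value, then $L_f(\bar x)$ is the closure of $L_f^<(\bar x)$, so the three cones in (1) coincide. In this case $L_f^<(\bar x)\cup\{\bar x\}$ is convex, as assumed in [5, Theorem 3.1], if and only if $f(\bar x)\in\Lambda(f)$.

**Proposition 2.1** *Let $f\in C^2(\mathbb R^n)$ and $t\in\mathbb R$, and consider the condition*
$$H_f(x,v)\ge0\quad\text{whenever } f(x)=t \text{ and } \langle\nabla f(x),v\rangle=0.\tag{2}$$

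(i) *If $\{f<t\}$ is convex, then (2) holds.*

(ii) *If (2) holds, $t$ is a regular value and $\{f<t\}$ is connected, then $\{f<t\}$ is convex.*

(iii) *Suppose that (2) holds, $f(x_0)<t$, and $\langle\nabla f(x),x-x_0\rangle>0$ whenever $f(x)=t$. Then $t$ is a regular value, and both $\{f<t\}$ and $\{f\le t\}$ are convex.*

*Proof.* (i) If (2) fails at $(x,v)$, then $f(x\pm sv)<t=f(x)$ for small $s>0$.

(ii) This is the classical theorem that a connected open set with $C^2$ boundary and positive semidefinite second fundamental form is convex. See [4, Section 2.1] and also [14].

(iii) Along a ray from $x_0$, the function $f$ has positive derivative wherever it equals $t$. So $\{f<t\}$ is starshaped and (ii) applies. The set $\{f\le t\}$ is its closure. □

We also use the following two counting results.

**Proposition 2.2**

(i) (Milnor [9]) *A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components.*

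(ii) (Multihomogeneous Bézout theorem, see [10]) *Consider $2n$ polynomial equations in $(x,v)\in\mathbb C^n\times\mathbb C^n$, each of degree at most $\alpha$ in $x$ and at most $\beta$ in $v$. They have at most $\binom{2n}{n}\alpha^n\beta^n$ common solutions at which the Jacobian is nonsingular.*

## 3 Convex levels for set-constrained problems

Let $C\subseteq\mathbb R^n$ be convex. For the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in C,\tag{3}$$
the necessary condition of [5, Theorem 3.1] reads
$$\partial^\circledast f(\bar x)\cap(-N(C,\bar x))\ne\{0\}.\tag{4}$$
The following elementary fact identifies the optimal values for which (4) can be guaranteed.

**Proposition 3.1** *Let $t$ be a regular value attained by $f\in C^2(\mathbb R^n)$. The following are equivalent.*

(i) *$t\in\Lambda(f)$.*

(ii) *For every convex $C$, relation (4) holds at each solution $\bar x$ of (3) with $f(\bar x)=t$.*

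(iii) *Relation (4) holds whenever $C$ is a closed ball of positive radius, $\bar x$ is the unique solution of (3), and $f(\bar x)=t$.*

*The same is true with $\partial^af$ or $\partial^\nu f$ in (4).*

*Proof.* That (i) implies (ii) is the result of [5]. One separates $C$ from the open convex set $\{f<t\}$, whose closure contains $\bar x$. Clearly (ii) implies (iii).

Assume (iii), and let $f(\bar x)=t$. Let $C$ be the ball of radius $\rho$ centered at $\bar x+\rho\nabla f(\bar x)/|\nabla f(\bar x)|$. On $C$ we have
$$\langle\nabla f(\bar x),x-\bar x\rangle\ge\frac{|\nabla f(\bar x)|}{2\rho}\,|x-\bar x|^2.$$
By Taylor's formula, $\bar x$ is the unique solution of (3) when $\rho$ is small. So (4) shows that the open set $\{f<t\}$ lies in an open half-space whose boundary passes through $\bar x$. This holds at every boundary point $\bar x$ of $\{f<t\}$. Hence no segment joining two points of the set contains a boundary point, and the set is convex.

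The last assertion follows from the equality of the cones in (1). □

We now bound the number of components of $\Lambda(f)$. The definition of convexity involves pairs of points, which suggests an exponent $2n$. We obtain the exponent $n$ by using (2), in which $v$ occurs with bounded degree. The count of critical points is in the style of [9]; see [3] for general bounds with several blocks of variables.

**Theorem 3.2** *Let $n,d\ge2$, and let $f$ be a polynomial of degree at most $d$ on $\mathbb R^n$. Then $\Lambda(f)$ has at most $(32d)^n$ connected components.*

*Proof.* Suppose that
$$t_1<\tau_1<t_2<\dots<\tau_{r-1}<t_r,\qquad t_i\in\Lambda(f),\quad\tau_i\notin\Lambda(f).$$
We must show that $r\le(32d)^n$. Each set $\{f<\tau_i\}$ is nonempty, and hence nonconvex. Say that $i$ is of the first kind if $\tau_i$ is a critical value or $\{f<\tau_i\}$ is disconnected. Otherwise it is of the second kind.

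*Indices of the first kind.* If $\{f<\tau_i\}$ is disconnected, choose a component $\Omega_i$ of it that misses the convex set $\{f<t_i\}$. Take a closed ball $B$ centered at $0$, of radius $\rho>0$, that meets all these components. Since $f=\tau_i$ on the boundary of $\Omega_i$, a minimizer of $f$ on $B\cap\operatorname{cl}\Omega_i$ lies in $\Omega_i$. It is a local minimizer of $f$ on $B$, with value in $[t_i,\tau_i)$.

So, for each $i$ of the first kind, $f$ takes a value in $[t_i,\tau_i]$ on one of the sets
$$\{\nabla f=0\},\qquad\{|x|^2=\rho^2,\ x_j\partial_kf=x_k\partial_jf\ \text{ for all }j,k\}.$$
These are the critical sets of $f$ and of its restriction to the sphere. By Sard's theorem, $f$ is constant on each component of either set. The intervals $[t_i,\tau_i]$ are disjoint. By Proposition 2.2 (i), there are therefore at most $2d(2d-1)^{n-1}\le(2d)^n$ indices of the first kind.

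*Indices of the second kind.* For each of these, Proposition 2.1 (ii) gives $(x_i,v_i)$ with
$$f(x_i)=\tau_i,\qquad\langle\nabla f(x_i),v_i\rangle=0,\qquad H_f(x_i,v_i)<0.$$
Choose $\delta>0$ so small that
$$F_0(x,v):=-H_f(x,v)-\delta\,(1+|x|^{2d-2}+|v|^4)$$
is positive at all these points. The set $\{F_0\ge0\}$ is compact, because $|H_f(x,v)|\le\frac\delta2|v|^4+c\,(1+|x|)^{2d-4}$ for some constant $c$.

On the compact set where $F_0\ge0$ and $f(x)\in\{t_1,\dots,t_r\}$ we have $H_f<0$. By Proposition 2.1 (i), $\langle\nabla f(x),v\rangle\neq0$ there. So, for large $\lambda>0$, the polynomial
$$F(x,v):=F_0(x,v)-\lambda\langle\nabla f(x),v\rangle^2$$
is negative wherever $f(x)\in\{t_1,\dots,t_r\}$. It follows that the sets
$$W_i:=\{(x,v):F(x,v)\ge0,\ t_i<f(x)<t_{i+1}\}$$
are compact and disjoint, and that $F$ vanishes on their boundaries. Moreover $(x_i,v_i)\in W_i$ and $F(x_i,v_i)>0$.

By Sard's theorem, the map $\nabla F$ has regular values $a\in\mathbb R^{2n}$ arbitrarily close to $0$. For small $a$, the maximum of $F-\langle a,\cdot\rangle$ on each of these sets $W_i$ is attained in the interior. This gives a nonsingular solution of $\nabla F=a$ in each of them.

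The equations have degree at most $2d-2$ in $x$ and at most $4$ in $v$. By Proposition 2.2 (ii), the number of indices of the second kind is at most
$$\binom{2n}{n}(2d-2)^n4^n\le\tfrac12(32d)^n.$$
Altogether $r\le1+(2d)^n+\frac12(32d)^n\le(32d)^n$. □

The exponent in Theorem 3.2 is attained, even if only isolated points are counted.

**Theorem 3.3** *For all $n\ge2$ and $m\ge1$ there is a coercive polynomial of degree $4m+2$ on $\mathbb R^n$ with at least $m^n$ isolated convex levels that are regular values.*

*Proof.* Write $x=(s,y,z)$ and $v=(\sigma,\eta,\zeta)$ in $\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. If $n=2$, then $z$ and $\zeta$ are absent. Put
$$\pi(u):=(u-1)\cdots(u-m),\qquad b(z):=\sum_i\pi(z_i)^2,\qquad S:=\{1,\dots,m\}^n.$$
Take univariate polynomials with $\varphi''=\pi^4$ and $\psi''=\pi^2+\pi^4$, and let
$$f_0(x):=\varphi(s)+\psi(y)+|z|^2+\langle a,z\rangle.$$
The linear part of $f_0$ is free. Avoiding finitely many hyperplanes, we choose it so that $f_0$ is injective on $S$ and $\varphi'(j)\psi'(j)\ne0$ for $j=1,\dots,m$. For $\delta,\varepsilon\in(0,1]$ set
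$$f_1:=f_0+\delta\,\pi(y)^2b(z),\qquad q:=\pi(s)^2\pi(y)^2,\qquad f:=f_1-\varepsilon q.$$

The polynomial $f$ has degree $4m+2$. The functions $f_0,f_1,f$ have the same values and gradients on $S$. Since $q\le\frac12(\pi(s)^4+\pi(y)^4)$, the function $f_0-q$ is coercive, and $f_1\ge f\ge f_0-q$. Hence some closed ball $B$, independent of $\delta$ and $\varepsilon$, contains all sublevel sets of $f$ and $f_1$ at levels up to $\max_Sf_0$.

We choose $\delta$, and then $\varepsilon$, so that all $m^n$ numbers in $f_0(S)$ are isolated convex levels of $f$.

*Step 1. Choice of $\delta$.* We have
$$H_{f_1}(x,v)=\pi(s)^4\sigma^2+\psi''(y)\eta^2+2|\zeta|^2+\delta\,\Theta,$$
where
$$\Theta=(\pi^2)''(y)\,b(z)\eta^2+4\pi(y)\pi'(y)\langle\nabla b(z),\zeta\rangle\eta+\pi(y)^2H_b(z,\zeta).$$
As $(\pi^2)''$ is positive at the roots of $\pi$, on any bounded interval we have $(\pi^2)''\ge c_0-C_0\pi^2$ with positive constants $c_0,C_0$. Therefore, for $x\in B$,
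$$\Theta\ge c_0b(z)\eta^2-C_1\big(\pi(y)^2\eta^2+|\zeta|^2\big)$$
with some $C_1\geq 1$. Fix $\delta:=1/(2C_1)$. Then there is $c_1>0$ such that
$$H_{f_1}(x,v)\ge\pi(s)^4\sigma^2+c_1\big(\pi(y)^2+b(z)\big)\eta^2+|\zeta|^2\qquad(x\in B).\tag{5}$$
In particular $f_1$ is convex on $B$. Furthermore,
$$H_{f_1}(x,v)>0\quad\text{if }x\in B\setminus S\text{ and }v\ne0\text{ is tangent for }f_1\text{ at }x.\tag{6}$$
To see this, suppose that the right side of (5) vanishes for some $v\ne0$. Then $\zeta=0$, and there are three cases.

- If $\sigma\eta\ne0$, then $x\in S$.
- If $\eta=0$, then $\pi(s)=0$, so $\langle\nabla f_1(x),v\rangle=\varphi'(s)\sigma\ne0$.
- If $\sigma=0$, then $\pi(y)=0$, so $\langle\nabla f_1(x),v\rangle=\psi'(y)\eta\ne0$.

*Step 2. The levels in $f_0(S)$ are convex.* Fix $p=(s_0,y_0,z_0)\in S$ and $t:=f(p)$. We verify (2) for all small $\varepsilon$. The constants in this step do not depend on $\varepsilon$.

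Since $\partial_sf(p)=\varphi'(s_0)\ne0$, there is an open cube $U$ centered at $p$, independent of $\varepsilon$, on which $|\partial_sf|$ is bounded away from zero and $|\nabla f|$ is bounded. The roots of $\pi$ are simple, so we may also assume that
$$\pi(y)^2+b(z)\ge c_2|(y-y_0,z-z_0)|^2\quad\text{on }U,\qquad c_2>0.$$
Let $x\in U$ with $f(x)=t$, and let $v$ be tangent for $f$ at $x$. The mean value theorem and tangency give, respectively,
$$|s-s_0|\le C_2|(y-y_0,z-z_0)|,\qquad|\sigma|\le C_2|(\eta,\zeta)|.$$
So (5) yields $H_{f_1}(x,v)\ge c_3|x-p|^2|v|^2$ with $c_3>0$. As $q$ vanishes to order four at $p$, we also have $|H_q(x,v)|\le C_3|x-p|^2|v|^2$. Thus $H_f(x,v)\ge0$ if $\varepsilon\le c_3/C_3$.

Suppose that (2) failed outside $U$ for a sequence $\varepsilon\to0$. Normalize the tangent vectors and pass to a subsequence. In the limit we obtain $x\in B\setminus U$ with $f_1(x)=t$, and a unit tangent vector $v$ for $f_1$ at $x$ with $H_{f_1}(x,v)\le0$. Since $f_1$ is injective on $S$ and $x\neq p$, we have $x\notin S$. This contradicts (6), so (2) holds for small $\varepsilon$.

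As $\nabla f_1(p)\ne0$, there is $x_0\in B$ with $f(x_0)\le f_1(x_0)<t$. If $f(x)=t$, then $x\in B$ and $f_1(x)\ge t$. Convexity of $f_1$ on $B$ gives
$$\langle\nabla f_1(x),x-x_0\rangle\ge t-f_1(x_0)>0.$$
Hence $\langle\nabla f(x),x-x_0\rangle>0$ on $\{f=t\}$ for small $\varepsilon$. By Proposition 2.1 (iii), $t$ is a regular value and a convex level. We fix an $\varepsilon>0$ that works for all $p\in S$.

*Step 3. These levels are isolated.* Let $x=(s,y_0,z_0)$ with $s$ near $s_0$. The vector $v=(\sigma,1,0)$ with $\sigma=-\psi'(y_0)/\varphi'(s)$ is tangent for $f$ at $x$. Since $\pi(y_0)=b(z_0)=0$,
$$H_f(x,v)=\pi(s)^2\big(\pi(s)^2\sigma^2-2\varepsilon\,\pi'(y_0)^2\big).$$
This is negative for all $s\ne s_0$ close to $s_0$. The corresponding values $f(x)=t+\varphi(s)-\varphi(s_0)$ fill a punctured neighborhood of $t$. By Proposition 2.1 (i), none of them is a convex level. □

Let $I(n,d)$ be the largest number of isolated convex levels of a polynomial of degree at most $d$ on $\mathbb R^n$.

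**Corollary 3.4** *For $n,d\ge2$,*
$$\Big\lfloor\frac{d-2}{4}\Big\rfloor^n\le I(n,d)\le(32d)^n.$$
*For $d\geq 6$, some polynomial of degree at most $d$ has at least $\lfloor(d-2)/4\rfloor^n$ values $t$ with the following property. Relation (4) holds at the solutions of every problem (3) with optimal value $t$, while every other value close to $t$ is the optimal value of a problem on a ball at whose unique solution (4) fails.*

*Proof.* Apply Theorem 3.2, and for $d\ge6$ apply Theorem 3.3 with $m=\lfloor(d-2)/4\rfloor$. The regular values attained by a coercive polynomial form an open set. So Proposition 3.1 applies at $t$ and near $t$. □

For odd degree the picture is quite different. The argument below is essentially the one used in [1] for quasiconvex polynomials; it needs only two levels.

**Proposition 3.5** *A polynomial of odd degree with two distinct convex levels is a polynomial in one linear form.*

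*Proof.* Let $f_d$ be the leading form of $f$, and let $L=\{f<t\}$ be convex. Since $f$ is onto, $L$ is nonempty and proper. So $a:=\sup_L\langle u,\cdot\rangle$ is finite for some $u\ne0$.

If $f_d(v)<0$, then $sv\in L$ for all large $s$. Thus $v$ is a recession direction of $\operatorname{cl}L$, and $\langle u,v\rangle\le0$. As $f_d$ is odd, it follows that $f_d\le0$ on $\{\langle u,\cdot\rangle<0\}$, with strict inequality on a dense subset. Hence the recession cone contains this half-space, and $L=\{\langle u,\cdot\rangle<a\}$.

Two convex levels therefore give two distinct nested half-spaces, and $f$ is bounded on the slab between their boundaries. A bounded polynomial on a hyperplane is constant. So the derivatives of $f$ in directions orthogonal to $u$ vanish on the slab, and hence everywhere. □

**Example 3.6** Let $f(s,y)=s(1+y^2)$. This cubic has no critical point, and $\{f<0\}$ is a half-plane. By Proposition 3.5, $\Lambda(f)=\{0\}$. By Proposition 3.1, zero is the only optimal value for which (4) holds for all convex $C$.

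## 4 Convex levels for the mathematical programming problem

One constraint suffices for our lower bounds. Let $f$ and $g$ be continuous, and consider
$$\text{minimize } f(x)\ \text{ subject to } g(x)\le t.\tag{7}$$
When the constraint is active, the multiplier rule of [5, Theorem 4.1] is
$$\partial^\circledast f(\bar x)\cap(-\partial^\nu g(\bar x))\ne\{0\}.\tag{8}$$
The convexity of the feasible set assumed there cannot be weakened if the rule is to hold for all convex objectives.

**Proposition 4.1** *Let $F:=\{g\le t\}$ be nonconvex, let $p\in\operatorname{co}F\setminus F$, and let $f:=|\cdot-p|^2$. Then (7) has a solution. At each solution the constraint is active and (8) fails.*

*Proof.* The solutions $\bar x$ are the points of the closed set $F$ nearest to $p$. They lie on the boundary of $F$, so $g(\bar x)=t$. Also $\partial^\circledast f(\bar x)=\mathbb R_+(\bar x-p)$. Relation (8) would give $\langle p-\bar x,x-\bar x\rangle\le0$ on $F$, and hence on $\operatorname{co}F$. Taking $x=p$ gives a contradiction. □

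Call a right-hand side $t$ *admissible* for $g$ if $\{g\le t\}$ is convex and $\{g<t\}$ is nonempty. The next lemma lets us prescribe the admissible right-hand sides of a quartic.

The idea of adding convex terms to $\langle A(x)y,y\rangle$, so that convexity is governed by the sign of $A$, comes from [1]. Here the equivalence must hold separately at each level, although $A$ may have negative eigenvalues at arbitrarily close levels.

**Lemma 4.2** *Let $A(x)$ be a symmetric matrix whose entries are polynomials of degree at most two in $x$. Let $R,M\ge1$ be such that $A(x)\succeq-M(1+|x|)\,\mathrm{Id}$ for all $x$, and*
$$\|A(x)\|\le M,\qquad\|A'(x)[\xi]\|\le M|\xi|,\qquad\|A''[\xi,\xi]\|\le M|\xi|^2$$
*for $|x|\le2R$ and all $\xi$. Suppose that*
$$T:=\{t>0: A(x)\succeq0\text{ whenever }|x|^2=t\}$$
*is contained in $[1,R^2]$. Then the quartic*
$$G(x,y):=|x|^2+\frac{1}{4MR}\langle A(x)y,y\rangle+|y|^4\tag{9}$$
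*is coercive. Both $\Lambda(G)$ and the set of admissible right-hand sides for $G$ are equal to $T$.*

*Proof.* Put $\varepsilon:=1/(4MR)$. We have
$$G\ge|x|^2-\tfrac14(1+|x|)|y|^2+|y|^4\ge\tfrac{15}{16}|x|^2+\tfrac12|y|^4-\tfrac1{16}.$$
So $G$ is coercive, and $G\le R^2$ implies $|x|\le2R$ and $|y|^2\le2R$.

Let $t\in T$ and $G(x,y)=t$. Since $t\ge1$,
$$\big||x|-\sqrt t\big|\le\big||x|^2-t\big|\le(\varepsilon M+|y|^2)|y|^2\le3R|y|^2.$$
Compare $A(x)$ with its value at a nearest point of the sphere of radius $\sqrt t$. This gives $\varepsilon A(x)\succeq-\frac34|y|^2\,\mathrm{Id}$. The second derivative of $G$ at $(x,y)$ in a direction $(\xi,\eta)$ equals
$$2|\xi|^2+\varepsilon\langle A''[\xi,\xi]y,y\rangle+4\varepsilon\langle A'(x)[\xi]y,\eta\rangle+2\varepsilon\langle A(x)\eta,\eta\rangle+4|y|^2|\eta|^2+8\langle y,\eta\rangle^2.$$
It is therefore at least
$$\tfrac32|\xi|^2-|\xi||y||\eta|+\tfrac52|y|^2|\eta|^2\ge0.$$
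Moreover $G(0,0)<t$, and
$$\langle\nabla G(x,y),(x,y)\rangle=2t+2|y|^4+\varepsilon\langle A'(x)[x]y,y\rangle\ge2+2|y|^4-\tfrac12|y|^2>0.$$
By Proposition 2.1 (iii), $t$ is a convex level and is admissible.

Now let $t\notin T$, and suppose that $\{G<t\}$ is nonempty. It suffices to find $(x,y)$ with $G(x,y)<t<|x|^2$. Indeed, the points $(x,\pm y)$ then lie in $\{G<t\}$, while their midpoint lies outside $\{G\le t\}$.

If $t\le0$, take any point of the open set $\{G<t\}$ with $x\ne0$. If $t>0$, there are $x_0$ and $y$ with $|x_0|^2=t$ and $\langle A(x_0)y,y\rangle<0$. After scaling $y$ down we have $G(x_0,y)<t$. Then $x=(1+\delta)x_0$ works for small $\delta>0$. □

**Example 4.3** With $x\in\mathbb R$, $A(x)=\operatorname{diag}(x^2-1,\,1-x)$, $R=1$ and $M=4$, we obtain
$$G=x^2+\tfrac1{16}\big((x^2-1)y_1^2+(1-x)y_2^2\big)+(y_1^2+y_2^2)^2,\qquad\Lambda(G)=\{1\}.$$

More generally, let $T$ be obtained from an interval $[\alpha,\beta]\subseteq[1,\infty)$ by deleting finitely many subintervals $(\alpha_i,\beta_i)$. Take the diagonal matrix with entries
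$$x^2-\alpha,\qquad\sqrt\beta-x,\qquad(x-\sqrt{\alpha_i})(x-\sqrt{\beta_i}).$$
With $R=\sqrt\beta$ and large $M$, this gives $\Lambda(G)=T$. Adding constants to $G$, we see that every nonempty finite union of points and compact intervals is the set of convex levels of a coercive quartic.

This example spends one variable on each gap. The next theorem produces exponentially many gaps. We identify $\{0,1\}^k$ with $\{0,\dots,2^k-1\}$ by binary expansion.

**Theorem 4.4** *Let $\Phi(j,c)$ be a Boolean circuit with $s$ NAND gates and inputs $j\in\{0,1\}^k$, $c\in\{0,1\}^l$, where $k\ge1$. Put*
$$S_\Phi:=\{j\in\{0,\dots,2^k-1\}:\Phi(j,c)=0\text{ for all }c\}.$$
*One can construct in polynomial time a coercive quartic $g$ with rational coefficients, in $2(k+l+2s)+7$ variables, such that both $\Lambda(g)$ and the set of admissible right-hand sides for $g$ equal $S_\Phi$.*

*For the set $\{0,\dots,2^k-1\}$, there is such a quartic in $2k+7$ variables.*

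*Proof.* Let $\kappa:=k+l+2s$. The coordinates of $z\in\mathbb R^\kappa$ stand for the input bits (those of $j$ first), the outputs of the gates, and one slack bit for each gate. Let $z_o$ be the output of the circuit, and put $J(z):=\sum_{i=1}^k2^{i-1}z_i$.

To a gate with inputs $z_\alpha,z_\beta$, output $z_\gamma$ and slack $z_\mu$, associate the affine function
$$\ell(z):=z_\alpha+z_\beta+2z_\gamma-z_\mu-2.$$
For bits, $z_\alpha+z_\beta+2z_\gamma$ lies in $\{2,3\}$ exactly when $z_\gamma$ is the NAND of $z_\alpha$ and $z_\beta$. So the vectors in $\{0,1\}^\kappa$ at which all the functions $\ell$ vanish are exactly the runs of the circuit.

Set
$$R:=2^k+\kappa,\qquad t_0:=R^2-2^k+1,\qquad D:=21R^2,\qquad K:=(21DR)^2,$$
and note that $t_0\ge\kappa+1$. The variables are $x=(z,w,r)\in\mathbb R^{\kappa+2}$ and $y=(y_0,u,y_1,y_2)\in\mathbb R^{\kappa+5}$. Here $u=(u_1,\dots,u_\kappa,u_w,u_r)$ is indexed like $x$. Define
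$$E:=|u-y_0x|^2+\sum_{i=1}^\kappa z_i^2(u_i-y_0)^2+y_0^2\sum_\ell\ell(z)^2+\big(\langle x,u\rangle-y_0(t_0+J(z)+w)\big)^2,$$
and define the symmetric matrix $A(x)$ by
$$\langle A(x)y,y\rangle:=Q+(|x|^2-t_0)y_1^2+(R-r)y_2^2,\qquad Q:=KE+(3w^2-1)u_w^2-u_o^2.\tag{10}$$

The entries of $A$ have degree at most two, and $A(x)\succeq-(t_0+|x|)\,\mathrm{Id}$. Let $M$ be $4R^2$ times the sum of the absolute values of all coefficients of all entries. Then the bounds required in Lemma 4.2 hold. All these data are computable in polynomial time.

We claim that the set $T$ of Lemma 4.2 equals $t_0+S_\Phi$, which lies in $[1,R^2]$. The first assertion then follows with $g:=G-t_0$, where $G$ is given by (9).

If $0<t<t_0$, the coefficient of $y_1^2$ in (10) is negative on the sphere $|x|^2=t$. If $t>R^2$, the coefficient of $y_2^2$ is negative at the point of this sphere with $r=\sqrt t$. It remains to treat $t\in[t_0,R^2]$, that is, $0\le t-t_0\le2^k-1$. Both coefficients are then nonnegative on the sphere. So $t\in T$ if and only if $Q\ge0$ whenever $|x|^2=t$.

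*Case 1: $t-t_0\notin S_\Phi$.* Let $j$ be an integer nearest to $t-t_0$, and put $w:=t-t_0-j$, so that $|w|\le\frac12$. If $w=0$, choose $c$ with $\Phi(j,c)=1$. Otherwise choose any $c$.

Let $z$ be the run on the input $(j,c)$. Since $|z|^2+w^2\le\kappa+1\le t$, we can choose $r$ so that $|x|^2=t$. For $y_0=1$ and $u=x$ we get $E=0$ and
$$Q=(3w^2-1)w^2-z_o^2<0.$$
Thus $t\notin T$.

*Case 2: $t-t_0=j\in S_\Phi$.* Let $|x|^2=t$, so that $|x|\le R$. We always have $Q\ge KE-|u|^2$. If $y_0=0$, then $E\ge|u|^2$ and $Q\ge0$. By homogeneity in $y$, we may now assume $y_0=1$.

Put $\delta:=\sqrt E$, so that $|u-x|\le\delta$. If $D\delta\ge\frac1{20}$, then
$$|u|\le R+\delta\le(20DR+1)\delta\le\sqrt K\,\delta,$$
and again $Q\ge0$.

Suppose that $D\delta<\frac1{20}$. From the definition of $E$,
$$|z_i(z_i-1)|\le2R\delta,\qquad|\ell(z)|\le\delta,\qquad|j-J(z)-w|\le2R\delta.$$
Let $\bar z$ be a vector of $\{0,1\}^\kappa$ nearest to $z$. The larger of $|z_i|$ and $|z_i-1|$ is at least $\frac12$, so $|z_i-\bar z_i|\le4R\delta$. Each integer $\ell(\bar z)$ thus has absolute value at most $21R\delta<1$, and so vanishes. Hence $\bar z$ is a run of the circuit.

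Put $\bar w:=j-J(\bar z)\in\mathbb Z$. Since $2^k\le R$, we have $|w-\bar w|\le6R^2\delta$. Together with $|u-x|\le\delta$, this gives
$$\max\{|w-\bar w|,\ |u_w-\bar w|,\ |u_o-\bar z_o|\}\le D\delta<\tfrac1{20}.$$

If $\bar w\ne0$, then $|w|,|u_w|\ge0.95$ and $|u_o|\le1.05$. Therefore
$$Q\ge(3\cdot0.95^2-1)\,0.95^2-1.05^2>0.$$
If $\bar w=0$, then $\bar z$ is a run with first input $j\in S_\Phi$, so $\bar z_o=0$. Therefore $Q\ge K\delta^2-2D^2\delta^2\ge0$.

Thus $t\in T$, and the claim is proved.

For the last assertion, use the same construction with $\kappa=k$, with no gates, and without the term $-u_o^2$ in (10). In Case 1 we then always have $w\neq 0$, and Case 2 holds with the terms in $u_o$ omitted. □

**Corollary 4.5** *For $n\ge9$ and $d\ge4$,*
$$2^{\lfloor(n-7)/2\rfloor}\le I(n,d)\le(32d)^n.$$
*In particular, $I(n,d)=2^{\Theta(n)}$ for each fixed $d\ge4$.*

*Proof.* Use Theorem 3.2 and the last assertion of Theorem 4.4. Adding a variable on which $g$ does not depend leaves $\Lambda(g)$ unchanged. □

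**Corollary 4.6** *Let the input be a coercive quartic $g$ with rational coefficients written in binary, in any number of variables. Each of the following questions is $\Sigma_2^p$-hard under polynomial-time many-one reductions.*

(i) *Does $g$ have a convex level?*

(ii) *Does $g$ have an isolated convex level?*

(iii) *Is some right-hand side admissible for $g$?*

*Proof.* Deciding whether there is $j$ such that $\Phi(j,c)=0$ for all $c$ is $\Sigma_2^p$-complete [13, 15]. For the quartic of Theorem 4.4, each of the three questions asks whether $S_\Phi$ is nonempty. □

Unless the polynomial hierarchy collapses, these questions cannot be answered in polynomial time even with an NP oracle.

**Example 4.7** Let $c$ encode two $k$-bit integers $c_1,c_2$. Let $\Phi(j,c)=1$ exactly when $j\le1$, or when $c_1,c_2\ge2$ and $c_1c_2=j$. Ordinary multiplication gives such a circuit with $O(k^2)$ gates. Theorem 4.4 then yields a quartic $g$ in $O(k^2)$ variables such that, for $t>\min g$, the set $\{g\le t\}$ is convex if and only if $t$ is a prime number below $2^k$. For every other $t>\min g$, Proposition 4.1 gives a strongly convex quadratic objective for which the rule (8) fails.

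**Remark 4.8** Two questions are left open. Corollary 3.4 determines the exponent of $d$, but a factor exponential in $n$ separates its two bounds. Corollary 4.6 is a hardness result only; we do not claim that the three questions belong to $\Sigma_2^p$.
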